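# The Optimal Constant in the Uniform Strong Consistency of Kernel Smoothing for Non-negative Stationary Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey, Laïb and Sen proved that a gamma kernel regression estimator is uniformly strongly consistent, up to the boundary, for stationary ergodic data with martingale difference errors. We determine how fast the uniform error can be made to vanish, including the constant. Suppose that the regression function lies in a known Hölder ball of any order $\beta>0$ and that the response has a moment of order $p>2$. Suppose also that the conditional density of the regressor and the conditional variance of the response, given the past, satisfy continuity, positivity and domination conditions. Both may be unknown functions of the entire past, and no mixing is required. We construct a weighted kernel estimator whose error is almost surely at most $(1+o(1))\,C\{\log n/(nI(x))\}^{\beta/(2\beta+1)}$, uniformly on a compact interval that may contain the origin. Here $C$ is the Korostelev–Donoho constant and $I(x)$ is the design density times the mean conditional precision at $x$. The bound cannot be improved: for every admissible design and every volatility driven by that design, with Gaussian innovations, each estimator does at least this badly along a subsequence for some function in the ball. The method also gives explicit almost sure bounds for the gamma kernel estimator.

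**Key words and phrases:** ergodic processes; exact constant; gamma kernel; martingale difference; online learning; regression function; uniform consistency.

**AMS subject classifications:** Primary 62G08, 62G20; secondary 62M10, 60G10.

## 1 Introduction

Let $(X_i,Y_i)$ be a non-negative stationary ergodic process and $m(x)=\mathbb E(\phi(Y_0)\mid X_0=x)$. Chaubey, Laïb and Sen [4] studied the estimator

$$\tilde m_n(x)=\frac{\sum_{i=1}^n\phi(Y_i)Q_{x+\epsilon_n,v_n}(X_i)}{\sum_{i=1}^nQ_{x+\epsilon_n,v_n}(X_i)},\tag{1.1}$$

where $Q_{y,v}$ is the gamma density with mean $y$ and standard deviation $vy$. Their Theorem 3.1 states that $\sup_{x\in[a,b]}|\tilde m_n(x)-m(x)|\to0$ almost surely, with $a=0$ allowed. It rests on martingale difference errors and continuous conditional densities, and it gives no rate.

Uniform rates have been obtained for gamma kernels with independent data (Shi and Song [20]), under strong mixing (Hansen [12]) and for martingale errors (Wang and Chan [23]). Delattre and Gaïffas [5] treat pointwise adaptation with martingale errors. Exact constants for particular smoothers are known under independence (Varron and Van Keilegom [22]) and under short-range dependence (Liu and Wu [18]).

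The best constant over all estimators was found by Korostelev [14] and Donoho [7] in Gaussian models. Bertin [2] and Gaïffas [9] extended it to independent random designs with Gaussian errors of constant variance. These are the closest results to ours. We know of no version for ergodic data.

With dependent data the answer changes, because the past carries information on the variance of the next error. The value of inverse-variance weights for martingales goes back to Godambe [10]. Linton and Xiao [17] showed that they can lower the pointwise variance of local polynomials under dynamic heteroskedasticity, and Shi and Shah [19] use them in testing. In our setting the variance is an unknown function of the infinite past. The ergodic theorem has no rate, so it does not tell us how fast the memory of a variance estimator may grow.

In this paper we learn the weights by online gradient descent (Zinkevich [24], Streeter and McMahan [21]) on the Gaussian score matching loss of Hyvärinen [13]. The regret bound holds for every sequence, so no ergodic rate is needed. Regret bounds were used in this way for predicting ergodic sequences by Györfi, Lugosi and Morvai [11]. We show that the learned weights are accurate simultaneously in all small windows, and that this suffices for the optimal almost sure constant. Clipping the responses, in the spirit of Catoni [3], makes any moment of order $p>2$ sufficient for every $\beta$.

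Section 2 defines the estimator and lists the assumptions. Section 3 gives the upper bound, the lower bound for Gaussian innovations, and the consequences for (1.1). Section 4 illustrates the gain from dependence. The proofs are in the Appendix.

## 2 A weighted smooth estimator of the regression function

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary and ergodic with values in $\mathbb R^+\times\mathbb R^+$, observed for $1\le i\le n$. Let $\phi$ be a Borel function with $\mathbb E|\phi(Y_0)|<\infty$. We treat two cases together:

- *regression*, where we put $O_i=(X_i,Y_i)$;
- *autoregression*, where $Y_i=X_{i+1}$ and we put $O_i=X_i$.

The history at time $i$ is $\xi_i=(O_{i-1},O_{i-2},\dots)$.

**The weights.** Let $\delta_n$ be regularly varying with index in $(-1,0)$. Divide $\mathbb R^+$ into *cells* $[j\delta_n,(j+1)\delta_n)$, $j\ge0$. For $n\geq3$ put

$$R_n=\log n,\qquad \tau_n=(2^k\delta_{2^k})^{1/2}k^{-3}\quad\text{when }2^k\le n<2^{k+1}.$$

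Let $\phi_i=\max\{-\tau_n,\min(\phi(Y_i),\tau_n)\}$ be the clipped response.

Let $\Xi_1,\Xi_2,\dots$ list the sets of histories defined by placing finitely many coordinates in half-open intervals with rational ends. Repeat the whole space as needed, so that $\Xi_k$ involves only the first $k$ entries of the history. The vector

$$\Phi_i=\big(2^{-k/2}\mathbf 1\{k<i,\ \xi_i\in\Xi_k\}\big)_{k\ge1}\in\ell^2$$

is computable from the sample, and $\|\Phi_i\|\le1$. For $z=(z',z'')\in\ell^2\times\ell^2$ define the convex loss

$$\rho_i(z)=\big(\langle z',\Phi_i\rangle\phi_i-\langle z'',\Phi_i\rangle\big)^2-2\langle z',\Phi_i\rangle .$$

Each cell carries a state, initially $0$. For $i=1,\dots,n$, let $z$ be the current state of the cell containing $X_i$. Set

$$w_i=\max\{\langle z',\Phi_i\rangle,0\},\qquad\nabla_i=\nabla\rho_i(z),\tag{2.1}$$

and then replace $z$ by $\Pi(z-R_n\Gamma_i^{-1/2}\nabla_i)$. Here $\Pi$ is the projection on the centred ball of radius $R_n$, and $\Gamma_i$ is the sum of $\|\nabla_j\|^2$ over those $j\le i$ for which $X_j$ lies in the same cell. If $\Gamma_i=0$ the state is unchanged. Note that $0\le w_i\le R_n$.

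**The kernel.** Fix $\beta,L>0$ and put $d=\lceil\beta\rceil-1$. Let $H(\beta,L)$ be the class of functions with $|g^{(d)}(t)-g^{(d)}(t')|\le L|t-t'|^{\beta-d}$. For functions on $\mathbb R$ define

$$A_\beta=\sup\{g(0):g\in H(\beta,1),\ \|g\|_2\le1\},\qquad \mathcal B(K)=\sup_{g\in H(\beta,1)}\Big|\int Kg-g(0)\Big|.$$

We use the following facts on optimal recovery (Donoho [7], Leonov [16]; see also [9]). The value $A_\beta$ is attained by a function $g_\beta$ with $\|g_\beta\|_2=1$ and compact support, say in $[-D,D]$. The kernel $K=g_\beta/\int g_\beta$ satisfies

$$\mathcal B(K)+\|K\|_2=A_\beta.\tag{2.2}$$

For the boundary, choose a Lipschitz kernel $K_0$ supported in $[0,D]$ with $\mathcal B(K_0)\le A_\beta$. Any one-sided Lipschitz kernel with compact support that reproduces polynomials of degree $d$ will do, once it is sufficiently contracted. Since $\mathcal B(K)$ and $\mathcal B(K_0)$ are finite, both kernels satisfy $\int K_\bullet P=P(0)$ for every polynomial $P$ of degree at most $d$.

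**The estimator.** Put $h_0=(\log n/n)^{1/(2\beta+1)}$ and compute the weights with $\delta_n=h_0/\log n$. With $T(u)=6u(1-u)\mathbf 1_{[0,1]}(u)$, let

$$\hat I(x)=\frac1{nh_0}\sum_{i=1}^nw_iT\Big(\frac{X_i-x}{h_0}\Big),\qquad \hat h(x)=\Big(\frac{2\log n}{(2\beta+1)L^2n\hat I(x)}\Big)^{1/(2\beta+1)}.$$

Write $u_i=(X_i-x)/\hat h(x)$. Let $\hat P$ minimize $\sum_iw_iT(u_i)(\phi_i-P(u_i))^2$ over polynomials of degree at most $d$. Take $K_x=K$ if $x\ge D\hat h(x)$, and $K_x=K_0$ otherwise. Our estimator is

$$\hat m_n(x)=\hat P(0)+\frac1{n\hat h(x)\hat I(x)}\sum_{i=1}^nw_iK_x(u_i)\{\phi_i-\hat P(u_i)\}.\tag{2.3}$$

We set it to $0$ when it is not well defined. It requires no knowledge of the process other than $\beta$ and $L$.

### 2.1 Notations and Assumptions

Let $\mathcal F_{i-1}=\sigma(\xi_i)$ and $\mathcal G_{i-1}=\sigma(\xi_i,X_i)$. In both cases $\mathcal F_{i-1}\subset\mathcal G_{i-1}\subset\mathcal F_i$, and $Y_i$ is $\mathcal G_i$-measurable. Let $J=[a,b]$ with $0\le a<b$, and let $J'$ be a compact interval that is a neighbourhood of $J$ in $\mathbb R^+$. We write $\mathbb E_{t,\xi}$ for expectation given $X_0=t$ and $\xi_0=\xi$. The following conditions are to hold for almost every $\xi$ and all $t\in J'$.

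**(B1)** Given $\xi_0=\xi$, the variable $X_0$ has a density $f(\cdot\mid\xi)$ that is continuous on $J'$. Moreover $f(t):=\mathbb Ef(t\mid\xi_0)>0$.

**(B2)** $\mathbb E_{t,\xi}\,\phi(Y_0)=m(t)$, where $m$ is bounded on $\mathbb R^+$ and continuous on $J'$.

**(B3)** The variance $s(t,\xi)=\mathbb E_{t,\xi}(\phi(Y_0)-m(t))^2$ is continuous in $t\in J'$ and is at least a constant $s_0>0$.

**(B4)** For some $p>2$ we have $f(t\mid\xi)\{1+\mathbb E_{t,\xi}|\phi(Y_0)|^p\}\le\Lambda(\xi)$, where $\mathbb E\Lambda(\xi_0)<\infty$.

Define

$$I(t)=\mathbb E\,\frac{f(t\mid\xi_0)}{s(t,\xi_0)},\qquad \Omega(t)=\frac{\mathbb E\{f(t\mid\xi_0)s(t,\xi_0)\}}{f(t)^2}=\frac{\operatorname{Var}(\phi(Y_0)\mid X_0=t)}{f(t)}.$$

Both functions are continuous and positive on $J'$. By the Cauchy–Schwarz inequality, $1/I\le\Omega$.

### 2.2 Comments on the assumptions

Condition (B2) is the martingale condition (A4)(i) of [4]. Conditions (B1) and (B4) are the stationary counterpart of their (A1)–(A3). They give uniform convergence of averaged conditional densities through the ergodic theorem, as in Delecroix and Rosa [6].

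Condition (A4)(ii) of [4] makes $s(t,\xi)$ free of $\xi$, in which case $1/I=\Omega$. We do not impose it, and the dependence on $\xi$ need only be measurable. On the other hand, we need more than two moments and a positive variance, which consistency alone does not require.

**Example 2.1.** Let $V_i\in[1,2]$ be any stationary ergodic sequence. Let $X_i=V_iE_i$, with $E_i$ i.i.d. standard exponential and independent of $(V_i)$. Take $\phi=\log$ and $\log Y_i=m(X_i)+\sigma_i\zeta_i$, with $m$ bounded and continuous. Here the $\zeta_i$ are i.i.d., standardized, independent of the design and in $L^p$. The volatility $\sigma_i$ is any fixed measurable function of $(X_{i-1},X_{i-2},\dots)$ lying between two positive constants. Then $f(t\mid\xi_0)=\mathbb E(V_0^{-1}e^{-t/V_0}\mid\xi_0)$, and (B1)–(B4) hold on every $[0,b]$. If $V_i$ is periodic and non-constant with a random phase, the process is not mixing.

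**Example 2.2.** Let $\phi(y)=y$. Given the past, let $X_{i+1}$ be gamma distributed with mean $m(X_i)$ and shape $\alpha(X_{i-1})$. Suppose that $m$ is continuous and lies between two positive constants. Suppose also that $\alpha\ge1$ takes finitely many values and equals $1$ on a set of positive measure. Doeblin's condition gives a stationary ergodic version. It satisfies (B1)–(B4) on every $[0,b]$, with $s(t,\xi_0)=m(t)^2/\alpha(X_{-1})$.

## 3 Main Results

Put

$$r_n(x)=A_\beta L^{1/(2\beta+1)}\Big(\frac{2\log n}{(2\beta+1)\,nI(x)}\Big)^{\beta/(2\beta+1)}.$$

### 3.1 Uniform strong consistency with the optimal constant

**Theorem 3.1.** *Assume (B1)–(B4). Then $\hat I\to I$ and $\hat m_n\to m$ uniformly on $J$, almost surely. If moreover $m\in H(\beta,L)$ on $J'$, then*

$$\limsup_{n\to\infty}\ \sup_{x\in J}\frac{|\hat m_n(x)-m(x)|}{r_n(x)}\le1\quad\text{a.s.}$$

**Remark 3.1.** For $\beta\le1$ one has $A_\beta=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}$. In the Lipschitz case the bound is simply $r_n(x)=\{L\log n/(nI(x))\}^{1/3}$.

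**Remark 3.2.** Let $\hat r_n$ be $r_n$ with $\hat I$ in place of $I$, and let $m\in H(\beta,L)$. For each $\eta>0$, the band $\hat m_n\pm(1+\eta)\hat r_n$ almost surely contains $m$ on all of $J$ for all large $n$.

### 3.2 Optimality

Consider the regression model

$$\phi=\log,\qquad \log Y_i=m(X_i)+\sigma_i\zeta_i.\tag{3.1}$$

Here $(X_i)$ is stationary and ergodic, and $\sigma_i>0$ is a fixed integrable function of $(X_i,X_{i-1},\dots)$. The $\zeta_i$ are i.i.d. standard normal and independent of $(X_i)$. Suppose that (B1)–(B4) hold when $m=0$. Then they hold for every bounded continuous $m$, with the same function $I$.

**Theorem 3.2.** *Fix any such design and volatility, a point $x_0\in J$, and any sequence of estimators $T_n$. There is a bounded $m\in H(\beta,L)$ such that, almost surely under (3.1),*

$$\limsup_{n\to\infty}\ \sup_{x\in J\cap U}\frac{|T_n(x)-m(x)|}{r_n(x)}\ge1\quad\text{for every neighbourhood $U$ of $x_0$.}$$

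So the bound of Theorem 3.1 cannot be lowered near any point. Taking $x_0$ to minimize $I$ shows that $\max_Jr_n$ is the optimal bound for the unweighted uniform error. The theorem applies in particular to (1.1), with any data-driven choice of $(\epsilon_n,v_n)$.

**Remark 3.3.** Like Theorem 3.1 of [4], these results concern almost sure limits for a fixed process, whereas [2, 7, 9, 14] concern maximal risk. The lower bound is proved in model (3.1) only. It shows that Theorem 3.1 is optimal under its assumptions, but does not exclude better estimators for particular non-Gaussian error laws. We do not treat adaptation to $\beta$ and $L$.

### 3.3 The gamma kernel estimator

Let $\tilde m_n^w$ be (1.1) with each kernel value multiplied by $w_i$, the weights being computed with $\delta_n=v_n(a+\epsilon_n)/\log n$. Let $B_n(x)$ and $B_n^w(x)$ be the bias terms obtained from $\tilde m_n(x)$ and $\tilde m_n^w(x)$ on replacing $\phi(Y_i)$ by $m(X_i)-m(x)$, with the weights unchanged.

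**Theorem 3.3.** *Assume (B1)–(B4) and $\mathbb E|\phi(Y_0)|^p<\infty$. Let $v_n$ and $\epsilon_n$ be regularly varying with negative indices, and suppose $nv_n(a+\epsilon_n)\ge n^{2/p+c}$ for some $c>0$ and all large $n$. Then, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{x\in J}\Big(\frac{nv_n(x+\epsilon_n)}{\Omega(x)\log(1/v_n)}\Big)^{1/2}|\tilde m_n(x)-m(x)-B_n(x)|\le\pi^{-1/4}.$$

*The same holds for $\tilde m_n^w$ and $B_n^w$, with $1/I(x)$ in place of $\Omega(x)$. Both bias terms tend to $0$ uniformly on $J$. If $m$ is Lipschitz on $J'$, they are uniformly $O(\epsilon_n+v_n(x+\epsilon_n))$.*

## 4 Illustration

In model (3.1), let the $X_i$ be i.i.d. exponential. Let $\sigma_i^2$ equal $1$ or $q$ according as $X_{i-1}$ is below or above its median. Then

$$I(x)=f(x)\,\frac{1+q}{2q},\qquad \frac1{\Omega(x)}=f(x)\,\frac2{1+q}.$$

Compare this with independent Gaussian data having the same design and the same value of $\operatorname{Var}(\phi(Y_0)\mid X_0)$. For those data the optimal bound is $r_n$ with $1/\Omega$ in place of $I$. The bound of Theorem 3.1 for the dependent data is smaller by the factor

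$$\{4q/(1+q)^2\}^{\beta/(2\beta+1)},$$

which tends to $0$ as $q\to\infty$. The estimator obtains this gain without being told which part of the past matters.

## 5 Appendix: Proofs

We drop the index $n$ from $\delta,R,\tau$. The letters $c,C$ denote deterministic positive constants, and $o,O$ are meant almost surely. Sums are over $i\le n$ unless stated otherwise. Write

$$f_i(t)=f(t\mid\xi_i),\quad s_i(t)=s(t,\xi_i),\quad W_i(t)=1/s_i(t),\quad\Lambda_i=\Lambda(\xi_i),\quad e_i=\phi_i-m(X_i).$$

On $J'$, the functions $f_i$, $f_is_i$ and $f_iW_i$ are at most $C\Lambda_i$. A $\mathcal G_{i-1}$-measurable variable is a function of $(X_i,\xi_i)$, and we indicate its value at $X_i=t$ by the argument $t$. This applies to the states just before time $i$, and to $w_i=w_i(X_i)$. We have

$$\tau\asymp(n\delta)^{1/2}(\log n)^{-3},\tag{5.1}$$

so $\tau$ grows like a positive power of $n$.

By Birkhoff's theorem, $\sum\Lambda_i=n\mathbb E\Lambda_0+o(n)$. If $r(t,\xi)$ is continuous in $t$ and $|r|\le C\Lambda$, the ergodic theorem in the Banach space $C(J')$ (Krengel [15, §4.2]) gives

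$$\sup_{t\in J'}\Big|n^{-1}\sum r(t,\xi_i)-\mathbb Er(t,\xi_0)\Big|\to0.\tag{5.2}$$

**Lemma 5.1.** *Let $U_i$ be $\mathcal G_i$-measurable with $|U_i|\le\Delta$. Put*

$$S=\sum\{U_i-\mathbb E(U_i\mid\mathcal F_{i-1})\},\quad \hat V=\sum\mathbb E(U_i^2\mid\mathcal F_{i-1}),\quad \hat V'=\sum\mathbb E\{\mathbb E(U_i\mid\mathcal G_{i-1})^2\mid\mathcal F_{i-1}\}.$$

*For all positive $V,V',\lambda$,*

$$\mathbb P\big(|S|>\sqrt{2V\lambda}+\sqrt{2V'\lambda}+10\Delta\lambda,\ \hat V\le V,\ \hat V'\le V'\big)\le6e^{-\lambda}.$$

**Proof of Lemma 5.1.** By Freedman's inequality [8], a martingale $M$ with increments bounded by $\Delta'$ satisfies

$$\mathbb P\big(|M|>\sqrt{2V\lambda}+2\Delta'\lambda,\ \langle M\rangle\le V\big)\le2e^{-\lambda}.$$

We apply this three times on the event $\{\hat V\le V,\hat V'\le V'\}$.

The $(\mathcal F_i)$-martingale $\sum\{\mathbb E(U_i^2\mid\mathcal G_{i-1})-\mathbb E(U_i^2\mid\mathcal F_{i-1})\}$ has increments at most $\Delta^2$ and variation at most $\Delta^2V$. This gives $\sum\mathbb E(U_i^2\mid\mathcal G_{i-1})\le(\sqrt V+\Delta\sqrt{2\lambda})^2$.

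The $(\mathcal G_i)$-martingale $\sum\{U_i-\mathbb E(U_i\mid\mathcal G_{i-1})\}$ is then at most $\sqrt{2V\lambda}+6\Delta\lambda$ in absolute value.

The rest of $S$ is an $(\mathcal F_i)$-martingale with variation at most $V'$, so it is at most $\sqrt{2V'\lambda}+4\Delta\lambda$ in absolute value. Each of the three bounds fails with probability at most $2e^{-\lambda}$. □

Suppose that for each $n$ we have at most $n^A$ such sequences, each with its own deterministic $\Delta$ and $V$. Since $\hat V'\le\hat V$, we may take $V'=V$ and $\lambda=(A+2)\log n$. By the Borel–Cantelli lemma, almost surely for large $n$, all the sequences satisfy

$$\hat V\le V\ \Longrightarrow\ |S|\le C_A\big(\sqrt{V\log n}+\Delta\log n\big).\tag{5.3}$$

The next lemma shows that the weights approximate the conditional precision in every cell.

**Lemma 5.2.** *Uniformly over cells $\mathcal C\subset J'$,*

$$\sum\int_{\mathcal C}f_is_i(w_i-W_i)^2\,dt=o(n\delta).$$

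**Proof of Lemma 5.2.** Fix a cell. Let $z_i$ be its state just before time $i$, and put $\mathbf 1_i=\mathbf 1\{X_i\in\mathcal C\}$.

*Regret.* Let $\|z\|\le R$. At a visit to the cell with $\Gamma_i>0$, convexity and the contraction property of $\Pi$ give

$$\rho_i(z_i)-\rho_i(z)\le\langle\nabla_i,z_i-z\rangle\le\frac{\Gamma_i^{1/2}}{2R}\big(\|z_i-z\|^2-\|z_{i+1}-z\|^2\big)+\frac{R\|\nabla_i\|^2}{2\Gamma_i^{1/2}}.$$

If $\Gamma_i=0$, the left side is at most $0$. We sum by parts, using $\|z_i-z\|\le2R$ and the monotonicity of $\Gamma_i$ along the visits. Since $\|\nabla_i\|\le4R(1+\phi_i^2)$, this yields

$$\sum\mathbf 1_i\{\rho_i(z_i)-\rho_i(z)\}\le3R\Big(\sum\mathbf 1_i\|\nabla_i\|^2\Big)^{1/2}\le CR^2\tau\Big(\sum\mathbf 1_i(1+\phi_i^2)\Big)^{1/2}.$$

The last sum has compensator $O(n\delta)$ by (B4). It is therefore $O(n\delta)$ uniformly in the cell, by (5.3) with $\Delta=C\tau^2$ and $V=C\tau^2n\delta$. By (5.1),

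$$\sum\mathbf 1_i\{\rho_i(z_i)-\rho_i(z)\}\le o(n\delta).\tag{5.4}$$

*Compensators.* Let $y_i=(y_i',y_i'')$ be $\mathcal G_{i-1}$-measurable with $\|y_i\|\le R$. Put $\omega_i=\langle y_i',\Phi_i\rangle$ and $c_i=\langle y_i'',\Phi_i\rangle$. Removing the clipping changes $\rho_i(y_i)$ by at most $2R^2\tau^{2-p}|\phi(Y_i)|^p$. Hence, by (B2)–(B4),

$$\mathbb E\{\mathbf 1_i\rho_i(y_i)\mid\mathcal F_{i-1}\}=\int_{\mathcal C}f_i\{s_i(\omega_i-W_i)^2-W_i+(\omega_im-c_i)^2\}\,dt+O(R^2\tau^{2-p}\delta\Lambda_i).\tag{5.5}$$

The remainders sum to $o(n\delta)$. Also $|\rho_i(y_i)|\le3R^2(1+\phi_i^2)$, so (5.3) applies with $\Delta=CR^2\tau^2$ and $V=CR^4\tau^2n\delta$. For any boundedly many choices of $(y_i)$ per cell, $\sum\mathbf 1_i\rho_i(y_i)$ therefore differs from its compensator by $O(n\delta/\sqrt{\log n})$, uniformly.

*Comparison.* Fix $\eta>0$. The sets $\Xi_k$ form a generating $\pi$-system that contains the whole space. Their indicators thus span a dense subspace of $L^2(\nu)$ for every finite measure $\nu$. Take $\nu(d\xi)=f(t\mid\xi)s(t,\xi)\,\mathbb P(\xi_0\in d\xi)$. For each $t\in J'$ we obtain a finite linear combination $g$ of these indicators with

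$$E_g(t):=\mathbb E\{f_0(t)s_0^*(t)(g(\xi_0)-W_0(t))^2\}<\eta,\qquad\text{where } s_0^*(t)=s(t,\xi_0).$$

Each $E_g$ is continuous. By compactness there is a finite family of such $g$ with the following property: for large $n$, every cell in $J'$ has a member with $E_g<\eta$ throughout that cell.

Choose $z'$ with $\langle z',\Phi_i\rangle=g(\xi_i)$ for all $i$ beyond a fixed index. Put $z=(z',m(t_{\mathcal C})z')$, where $t_{\mathcal C}$ is the left end of the cell. Then $\|z\|\le R$ for large $n$.

Now use (5.4), and apply (5.5) to $y_i=z_i$ and to $y_i=z$. The terms $-W_i$ cancel. For $z_i$, we drop the non-negative last term and use $(w_i-W_i)^2\le(\omega_i-W_i)^2$. For $z$, the last term contributes $o(n\delta)$ by uniform continuity of $m$, and the initial indices contribute $O(\delta)$. By (5.2),

$$\sum\int_{\mathcal C}f_is_i(w_i-W_i)^2dt\le\sum\int_{\mathcal C}f_is_i(g(\xi_i)-W_i)^2dt+o(n\delta)\le n\delta(\eta+o(1)),$$

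uniformly in the cell. Since $\eta$ is arbitrary, the lemma follows. □

We now pass from cells to kernels. Let $J_1$ be a compact interval such that $J_1$ is a neighbourhood of $J$, and $J'$ of $J_1$, in $\mathbb R^+$. Let $H_n$ satisfy

$$H_n=O(n^{-c}),\qquad R\tau^{1-p}(nH_n)^{1/2}\to0.\tag{5.6}$$

A *window* is a pair $(y,h)\in\mathcal W_n:=J_1\times[\delta\sqrt{\log n},H_n]$, and we then write $u_i=(X_i-y)/h$. For a fixed but arbitrary $C_0\geq1$, let $\mathcal K$ be the class of functions with

$$|\kappa(u)|\le C_0e^{-|u|/C_0},\qquad|\kappa(u)-\kappa(u')|\le C_0|u-u'|^{1/C_0}.$$

Points outside any fixed neighbourhood of $J_1$ receive kernel values $O(e^{-c/H_n})$. Their contributions below are smaller than every power of $n$, and we ignore them.

**Lemma 5.3.** *Uniformly over $\kappa\in\mathcal K$ and $(y,h)\in\mathcal W_n$,*

$$\frac1{nh}\sum w_i\kappa(u_i)=I(y)\int_{-y/h}^\infty\kappa(u)\,du+o(1).$$

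*The same holds with $W_i(X_i)\mathbf 1_{J'}(X_i)$ in place of $w_i$. It also holds with $1$ in place of $w_i$ and $f$ in place of $I$.*

**Proof of Lemma 5.3.** Apply (5.3) with $\Delta=R$ and $V=CR^2n\delta$. Uniformly over cells $\mathcal C\subset J'$,

$$\sum w_i\mathbf 1\{X_i\in\mathcal C\}=\sum\int_{\mathcal C}w_if_i\,dt+o(n\delta).$$

By the Cauchy–Schwarz inequality and Lemma 5.2, we may replace $w_i$ by $W_i$ in the integral at a cost $o(n\delta)$. By (5.2), the right side is then $n\delta(I(t_{\mathcal C})+o(1))$. The weights are non-negative, $\delta/h\to0$, $I$ is continuous, and $\mathcal K$ is equicontinuous with an exponential envelope. Summing over cells therefore gives a Riemann sum with the stated limit, uniformly. The other two cases are the same, without the appeal to Lemma 5.2. □

Say that deterministic sets $\mathcal T_n\subset\mathcal W_n$ have *exponent* $\gamma\ge0$ if the following holds for every $\eta>0$. For large $N$ there is a set $\mathcal T_N'\subset\mathcal W_N$, with at most $N^{\gamma+o(1)}$ elements, such that each $(y,h)\in\mathcal T_n$ with $N\le n\le2N$ has a partner $(y',h')\in\mathcal T'_N$ satisfying $|y-y'|+|h-h'|\le\eta h$.

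**Proposition 5.1.** *Let $\kappa_n\in\mathcal K$ be deterministic and converge uniformly to $\kappa\ne0$. If $\mathcal T_n$ has exponent $\gamma$, then almost surely*

$$\limsup_{n\to\infty}\ \sup_{(y,h)\in\mathcal T_n}\frac{|\sum w_i\kappa_n(u_i)e_i|}{\{2nhI(y)\log n\}^{1/2}}\le\gamma^{1/2}\|\kappa\|_2.$$

*The same holds with $1$ in place of $w_i$ and $f^2\Omega$ in place of $I$.*

**Proof of Proposition 5.1.** The $\kappa_n$ are uniformly Hölder continuous and $h\ge1/n$. Moving $(y,h)$ by $n^{-A}$, with $A$ large, thus changes the sum by $o(1)$. So we may assume that $\mathcal T_n$ has polynomially many elements.

*Step 1: general estimates.* Let $q_i(t)$ be $\mathcal F_{i-1}$-measurable functions vanishing off $J'$, with $|q_i(t)|\le CRe^{-|t-y|/(Ch)}$. Put $U_i=q_i(X_i)e_i$ and $V(q)=\sum\int q_i^2f_is_i\,dt$.

For large $n$ we have $\tau\ge\sup|m|$, so $|e_i|\le\min\{2\tau,|\phi(Y_i)-m(X_i)|\}$. By (B2), on $\{X_i\in J'\}$,

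$$|\mathbb E(e_i\mid\mathcal G_{i-1})|\le\mathbb E\big(|\phi(Y_i)|\mathbf 1\{|\phi(Y_i)|>\tau\}\mid\mathcal G_{i-1}\big).$$

In the notation of Lemma 5.1, we may take $\Delta=CR\tau$. Then (B4), (5.1) and (5.6) give

$$\begin{gathered}\hat V\le V(q),\qquad\hat V'\le CR^2\tau^{2-p}nh=o(nh),\qquad\Delta\log n=o(\sqrt{nh}),\\ \Big|\sum\mathbb E(U_i\mid\mathcal F_{i-1})\Big|\le CR\tau^{1-p}nh=o(\sqrt{nh}).\end{gathered}\tag{5.7}$$

*Step 2: a geometric subsequence.* Fix $\eta\in(0,1/2)$ and an integer $k$ with $2^{1/k}<1+\eta$. Let $N$ run through $N_j=\lceil2^{j/k}\rceil$. For $(y',h')\in\mathcal T_N'$ put

$$q_i'(t)=W_i(t)\,\kappa\Big(\frac{t-y'}{h'}\Big)\mathbf 1_{J'}(t),\qquad V_0=Nh'I(y')\|\kappa\|_2^2.$$

By (5.2) and (5.7) at sample size $N$, we eventually have $\hat V\le(1+\eta)V_0$ and $\hat V'\le\eta V_0$ for all these windows.

Apply Lemma 5.1 with $\lambda=(\gamma+\eta)\log N$. The exceptional probabilities total at most $N^{-\eta+o(1)}$, which is summable in $j$. Hence, almost surely, for all large $j$ and all windows in $\mathcal T_N'$,

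$$\Big|\sum_{i\le N}q_i'(X_i)e_i\Big|\le\big(\sqrt{1+\eta}+\sqrt\eta+o(1)\big)\{2(\gamma+\eta)V_0\log N\}^{1/2}.\tag{5.8}$$

*Step 3: interpolation.* Let $N=N_j\le n<N_{j+1}$. Then $n\le(1+\eta)N$. Also $\tau_n=\tau_N$, so the variables $e_i$ are the same at both sample sizes. For $(y,h)\in\mathcal T_n$ with partner $(y',h')$, put

$$q_i(t)=w_i(t)\,\kappa_n\Big(\frac{t-y}h\Big)\mathbf 1_{J'}(t)-\mathbf 1\{i\le N\}q_i'(t).$$

Abbreviate the two kernels, as functions of $t$, by $k_n$ and $k'$. Then

$$\tfrac13V(q)\le\sum\int_{J'}k_n^2f_is_i(w_i-W_i)^2dt+\sum\int_{J'}(k_n-k')^2f_iW_i\,dt+\sum_{N<i\le n}\int_{J'}k'^2f_iW_i\,dt.$$

The first term is $o(nh)$, by Lemma 5.2 summed over cells. The second is at most $Cn\int(k_n-k')^2dt$, and translations and dilations are continuous in $L^2$. The third is at most $Ch\sum_{N<i\le n}\Lambda_i\le C\eta nh$ for large $n$.

Thus eventually $V(q)\le\chi(\eta)nh$ for all windows, where $\chi$ is deterministic and $\chi(\eta)\to0$ as $\eta\to0$. By (5.3) and (5.7),

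$$\Big|\sum q_i(X_i)e_i\Big|\le C\{\chi(\eta)nh\log n\}^{1/2},$$

with $C$ independent of $\eta$. Add (5.8), note that $h'\le(1+\eta)h$ and $I(y')/I(y)\to1$, and let $\eta\to0$ along a sequence.

For unit weights, replace both $w_i$ and $W_i$ by $1$ in the definitions of $q_i$ and $q_i'$. The first term in the bound for $V(q)$ disappears, and $f_is_i$ takes the place of $f_iW_i$. Its mean is $f^2\Omega$. □

**Proof of Theorem 3.1.** Take $H_n=h_0\log n$. Condition (5.6) holds because $nH_n$ equals $\tau^2$ up to logarithmic factors and $p>2$. Lemma 5.3 gives $\hat I\to I$ uniformly on $J$. Define

$$h_n(x)=\Big(\frac{2\gamma\log n}{L^2nI(x)}\Big)^{\gamma},\qquad\gamma=\frac1{2\beta+1}.\tag{5.9}$$

Then $r_n(x)=A_\beta Lh_n(x)^\beta$, and $h:=\hat h(x)$ satisfies $h/h_n(x)\to1$ uniformly. Eventually $(x,h)$ lies in $\mathcal T_n=J\times[h_0/C,Ch_0]$, which has exponent $\gamma$. The windows in $\mathcal T_n$ with $x\le C'h_0$, for a constant $C'$, have exponent $0$. Proposition 5.1 and (5.9) give, for each fixed non-zero $\kappa\in\mathcal K$ and uniformly in $x\in J$,

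$$\frac{|\sum w_i\kappa(u_i)e_i|}{nh\hat I(x)}\le(\|\kappa\|_2+o(1))Lh^\beta.\tag{5.10}$$

On the set $\{x<Dh\}$ the left side is uniformly $o(h^\beta)$.

Suppose $m\in H(\beta,L)$ on $J'$. Let $P(u)=\sum_{j\le d}m^{(j)}(x)(hu)^j/j!$ and

$$g(u)=\frac{m(x+hu)-P(u)}{Lh^\beta}.$$

Extend $g$ to $\mathbb R$ by holding $g^{(d)}$ constant outside $\{u:x+hu\in J'\}$. Then $g\in H(\beta,1)$, and its derivatives of orders $0,\dots,d$ vanish at $0$. So these functions are uniformly bounded and uniformly Hölder continuous on compact sets. For $X_i\in J'$,

$$\phi_i=P(u_i)+Lh^\beta g(u_i)+e_i.$$

Divide the normal equations for $\hat P-P$ by $nh$. By Lemma 5.3, their matrix converges uniformly to the positive definite matrix $I(x)(\int Tu^{j+k}du)_{0\le j,k\le d}$. Their right side is $O(h^\beta)$, by Lemma 5.3 and (5.10). Hence the coefficients of $P_1:=\hat P-P$ are uniformly $O(h^\beta)$.

Write $\mathcal A(\psi)=\{nh\hat I(x)\}^{-1}\sum w_iK_x(u_i)\psi(u_i)$. From (2.3),

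$$\hat m_n(x)-m(x)=\{P_1(0)-\mathcal A(P_1)\}+Lh^\beta\mathcal A(g)+\frac{\sum w_iK_x(u_i)e_i}{nh\hat I(x)}.\tag{5.11}$$

The support of $K_x$ lies in $[-x/h,\infty)$, and $K_x$ reproduces polynomials of degree $d$. By Lemma 5.3, the first term of (5.11) is therefore $o(h^\beta)$, and

$$|\mathcal A(g)|=\Big|\int K_xg\Big|+o(1)\le\mathcal B(K_x)+o(1).$$

If $x\ge Dh$, then (5.10) and (2.2) bound (5.11) by

$$(\mathcal B(K)+\|K\|_2+o(1))Lh^\beta=(A_\beta+o(1))Lh^\beta.$$

If $x<Dh$, the last term of (5.11) is $o(h^\beta)$ and $\mathcal B(K_0)\le A_\beta$, so the same bound holds. This proves the rate.

If $m$ is only continuous, take $P\equiv m(x)$ and replace $Lh^\beta g(u)$ by $m(x+hu)-m(x)$. The latter is uniformly $o(1)$ on the supports of the kernels. Then the coefficients of $P_1$, and all three terms of (5.11), are uniformly $o(1)$. □

**Proof of Theorem 3.2.** We use Korostelev's bumps [14]. To obtain a single function $m$, we place infinitely many scales on disjoint intervals, as in the individual lower bounds of Antos, Györfi and Kohler [1].

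*Construction.* Let $c_k\uparrow1$ with $0<c_k<1$. Choose disjoint non-degenerate closed intervals $U_k\subset J$ that shrink to $x_0$ and satisfy

$$c_k^{2\beta+1}\max_{U_k}I<I(x_0).$$

For integers $n_k$ to be chosen, put $b_k=c_kh_{n_k}(x_0)$, with $h_n$ as in (5.9). Let $D'=(1+2^{1/(\beta-d)})D$. Place in $U_k$ as many disjoint intervals of half-length $D'b_k$ as possible, with centres $t_{k,j}$, $1\le j\le M_k$. Define

$$G_{k,j}(t)=Lb_k^\beta\, g_\beta\Big(\frac{t-t_{k,j}}{b_k}\Big),\qquad m_\theta=\sum_{k,j}\theta_{k,j}G_{k,j},\qquad\theta_{k,j}=\pm1.$$

The supports are disjoint and $b_k\to0$, so the series and its first $d$ derivatives converge uniformly.

Each bump belongs to $H(\beta,L)$ and satisfies $|G_{k,j}^{(d)}|\le L(Db_k)^{\beta-d}$. Points in the supports of two different bumps, of scales $b_k$ and $b_l$, are at distance at least $2^{1/(\beta-d)}D\max(b_k,b_l)$. It follows that $m_\theta$ is bounded and belongs to $H(\beta,L)$.

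*Guessing the signs.* Let the signs be independent, uniform, and independent of $(X_i,\zeta_i)_{i\in\mathbb Z}$. Condition on the whole design, which determines all $\sigma_i$. The likelihood of $Y_1,\dots,Y_{n_k}$ then factorizes over the bumps. So the best rule for guessing all of $\theta_{k,1},\dots,\theta_{k,M_k}$ treats them separately, and it succeeds with conditional probability

$$\prod_{j\le M_k}\big\{1-\mathbb P(\zeta_0>z)\big|_{z=S_{k,j}^{1/2}}\big\},\qquad S_{k,j}=\sum_{i\le n_k}\frac{G_{k,j}(X_i)^2}{\sigma_i^2}.\tag{5.12}$$

This does not depend on the bumps of the other scales.

Fix $k$ and let $n_k\to\infty$. Lemma 5.3 for the weights $W_i$, with $\kappa=g_\beta^2$, gives uniformly in $j$

$$S_{k,j}=n_kL^2b_k^{2\beta+1}\big(I(t_{k,j})+o(1)\big)\le2\gamma_k\log n_k$$

for large $n_k$, with a constant $\gamma_k<\gamma$. Each factor in (5.12) is then at most $1-cn_k^{-\gamma_k}(\log n_k)^{-1/2}$. On the other hand, $M_k\ge c|U_k|(n_k/\log n_k)^{\gamma}$. So (5.12) tends to $0$ almost surely, and hence in mean. Choose $n_k>n_{k-1}$ so large that its mean is at most $2^{-k}$.

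*Conclusion.* We have $m_\theta(t_{k,j})=\theta_{k,j}c_k^\beta r_{n_k}(x_0)$. Suppose that

$$\max_j|T_{n_k}(t_{k,j})-m_\theta(t_{k,j})|<c_k^\beta r_{n_k}(x_0).$$

Then the signs of the values $T_{n_k}(t_{k,j})$ guess all the $\theta_{k,j}$ correctly, so this event has probability at most $2^{-k}$. By the Borel–Cantelli lemma and Fubini's theorem, there is a $\theta$ for which it almost surely occurs only finitely often. Finally $c_k\to1$, the intervals $U_k$ shrink to $x_0$, and $r_n(x)/r_n(x_0)\to1$ as $x\to x_0$, uniformly in $n$. The theorem follows with $m=m_\theta$. □

**Proof of Theorem 3.3.** Put $y=x+\epsilon_n$ and $h=v_ny$. Then $hQ_{y,v_n}(X_i)=\kappa_n(u_i)$, where, with $v=v_n$,

$$\kappa_n(u)=c_v(1+vu)^{v^{-2}-1}e^{-u/v}\,\mathbf 1\{u>-1/v\}.$$

Stirling's formula gives $c_v\to(2\pi)^{-1/2}$.

For $j=1,2$, the function $(1+vu)^{v^{-2}-j}e^{-u/v}$ equals $1$ at $u=0$ and has logarithmic derivative $-(jv+u)/(1+vu)$. For $v\le1/4$, this derivative is bounded on $[-2,2]$, at most $-1$ for $u\ge2$, and at least $1$ for $-1/v<u\le-2$. Hence

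$$\kappa_n(u)+|\kappa_n'(u)|\le C(1+|u|)e^{-|u|}.$$

So $\kappa_n$ and $|u|\kappa_n$ belong to $\mathcal K$. Moreover $\kappa_n$ converges uniformly to the standard normal density $\kappa$, for which $\|\kappa\|_2^2=1/(2\sqrt\pi)$.

The bandwidth condition and (5.1) give $\tau\ge n^{1/p}$ for large $n$. Since $\mathbb E|\phi(Y_0)|^p<\infty$, the Borel–Cantelli lemma shows that eventually $\phi_i=\phi(Y_i)$ for all $i\le n$. Take $H_n=v_n\log n$. Then (5.6) holds, because

$$R\tau^{1-p}(nH_n)^{1/2}\le R\tau(H_n/n)^{1/2}\le CR(\delta H_n)^{1/2}\to0.$$

Let $-\gamma$ be the index of $v_n$. For $N\le n\le2N$, the windows $(y,v_ny)$ have partners on a geometric grid in $y$ of ratio $1+c\eta v_N$, with $O(1/\eta)$ values of $h$ for each grid point. For fixed $\eta$ this grid has $O(v_N^{-1}\log N)$ elements, so the exponent is $\gamma$. Also $\gamma\log n\sim\log(1/v_n)$. For large $n$,

$$\tilde m_n^w(x)-m(x)-B_n^w(x)=\frac{\sum w_i\kappa_n(u_i)e_i}{\sum w_i\kappa_n(u_i)}.$$

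The same identity holds for $\tilde m_n$ and $B_n$ with unit weights. Lemma 5.3 and Proposition 5.1 now give both bounds, with the constant $(2\|\kappa\|_2^2)^{1/2}=\pi^{-1/4}$.

For the bias, note that $|X_i-x|\le\epsilon_n+h|u_i|$. By Lemma 5.3, the kernel averages of $|X_i-x|$ are uniformly $O(\epsilon_n+h)$, with either set of weights. By (B2), for each $\eta>0$ there is $C_\eta$ such that

$$|m(t)-m(x)|\le\eta+C_\eta|t-x|\qquad(t\ge0,\ x\in J).$$

If $m$ is Lipschitz on $J'$, this holds with $\eta=0$. Both claims on the bias follow. □
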